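\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm,bm,booktabs}

\def\bmx{\bm{x}}
\def\bmy{\bm{y}}
\def\bmz{\bm{z}}
\def\bmn{\bm{n}}
\def\bme{\bm{e}}
\def\bmu{\bm{u}}
\def\bmw{\bm{w}}
\def\bmd{\bm{d}}
\def\bmyh{\hat{\bm{y}}}
\def\bmnh{\hat{\bm{n}}}
\def\bmeh{\hat{\bm{e}}}
\def\bmuh{\hat{\bm{u}}}
\def\bbE{\mathbb{E}}
\def\J{\mathcal{J}}
\def\Jm{\mathcal{J}_{\rm mse}}
\def\Reps{\mathcal{R}_\epsilon}
\def\ip#1{\langle#1\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\begin{document}
\title{A Short Proof of the Error Bounds for\\ Partially Linear Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A denoiser can be trained without clean images by adding auxiliary noise to its input and subtracting a rescaled copy of that noise from its target. Ke and Sch\"onlieb proved that, for partially linear denoisers, the resulting loss is close to the mean squared error plus a constant, and that near-minimizers of the two losses are close to each other. We give a short, self-contained proof of these results with no loss in the constants. One orthogonality relation compares the losses, one quadratic identity compares the near-minimizers, and one test denoiser gives the sharper estimate for a single clean image. The separate linear case, the quadratic growth inequalities and the least-squares decomposition of the original proof are not needed. For a single clean image, the shorter argument also gives a better bound, which is attained.
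\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{earned} denoisers are usually fitted by minimizing the mean squared error (MSE) against clean images. When only noisy images are available, the MSE must be replaced by a computable loss, and one needs to know how much this changes the learned denoiser.

Ke and Sch\"onlieb \cite{KS} answered this question for zero-mean noise of known covariance. They consider \textit{partially linear denoisers}, whose output is an affine function of the noise, with coefficients depending on the clean image, up to a residual of root mean square at most $\epsilon$. Their main result has three parts.
\begin{enumerate}
\item Their unsupervised loss equals the MSE plus a constant, up to an error of order $\epsilon$ \cite[Prop.~2]{KS}.
\item The mean squared distance between minimizers of the two losses is at most of order $\epsilon$, with an explicit correction for inexact minimization \cite[Prop.~4]{KS}.
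\item For a single clean image, this order improves to $\epsilon^2$ \cite[Cor.~5]{KS}.
\end{enumerate}

In this work, we prove all three parts using only conditional expectation, expansion of squares, and the Cauchy--Schwarz and triangle inequalities. The main saving comes from not estimating how fast either loss grows away from its minimum. For the second part, we move the two near-minimizers toward each other and compute the change in the \textit{sum} of their losses. For the third part, we replace the affine part of the learned denoiser by the clean image, which bounds its MSE in one line.

\section{Related work}

We recall the earlier arguments and indicate which ideas come from them. None of the cited results is used as a step in our proofs.

\subsection{Losses with noisy targets}

Noise2Noise \cite{N2N} rests on the fact that a noisy target changes the MSE only by a constant when a cross term vanishes. The loss of \cite{KS} builds both input and target from one observation. The same construction appears in Recorrupted-to-Recorrupted \cite{R2R} and in the coupled bootstrap \cite{CB}, where the noise is Gaussian and the cross term vanishes for every denoiser. Monroy et al.\ \cite{GR2R} treat other additive noise by a Taylor expansion of an analytic denoiser. Ke \cite{DVP} treats zero residuals with mismatched covariances. A survey is given in \cite{TD}.

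The cancellation of covariances in Proposition \ref{prop:loss} is that of \cite{KS}, written as one matrix identity as in \cite{R2R}. The subtraction used for Lipschitz residuals is also from \cite{KS}.

\subsection{Stability of near-minimizers}

The only earlier proofs of the second and third parts known to us are in \cite[App.~A]{KS}. Both go through a quadratic growth inequality for each loss. We keep two ideas from them: testing on the segment between the near-minimizers, and comparing two denoisers that share a residual.

Adding two optimality conditions is the textbook way to show that projection onto a closed convex set is firmly nonexpansive \cite[Ch.~4]{BC}. Our proof of Proposition \ref{prop:dist} is that argument with a finite step. The stability of inexact projections in normed spaces is studied by Marinov \cite{Mar}.

\section{The proposed proof}

Let $\bmx$, $\bmn$ and $\bmz$ be random vectors in $\mathbb{R}^m$, representing the clean image, the noise and the auxiliary noise. The observation is $\bmy:=\bmx+\bmn$. Throughout, inner products and norms of random vectors \textit{include the expectation}:
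\[
\ip{\bm a,\bm b}:=\bbE(\bm a^{\top}\bm b),\qquad \|\bm a\|^2:=\ip{\bm a,\bm a}.
\]

\subsection{Auxiliary noise and residuals}

We suppose that $\|\bmn\|$ and $\|\bmz\|$ are finite, and that
\begin{align}
&\bbE(\bmn\mid\bmx)=0, \tag{H1}\\
&\bbE(\bmz\mid\bmx,\bmn)=0, \tag{H2}\\
&\bbE(\bmz\bmz^\top\mid\bmx)=\bbE(\bmn\bmn^\top\mid\bmx). \tag{H3}
\end{align}

\begin{remark}\label{rem:hyp}
Conditions (H1) and (H3) are (A1) and (A4) of \cite{KS}. The other assumptions there are that $\bbE(\bmz\mid\bmx)=0$ and that $\bmz$ is independent of $\bmn$. This independence must be understood conditionally on $\bmx$, since otherwise the result is false (Subsection \ref{sub:indep}). The two assumptions then imply (H2), which is invoked in the proof of \cite[Prop.~2]{KS} and is the hypothesis adopted in \cite{DVP}.
\end{remark}

Fix a real $\alpha\neq0$ and put
\[
\bmnh:=\bmn+\alpha\bmz,\qquad \bmyh:=\bmx+\bmnh,\qquad \bmw:=\bmn-\bmz/\alpha .
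\]
A denoiser is a Borel map $R:\mathbb{R}^m\to\mathbb{R}^m$, and its \textit{error} is $\bmu:=R(\bmyh)-\bmx$. The supervised and unsupervised losses are
\begin{align*}
\Jm(R)&:=\|R(\bmyh)-\bmx\|^2=\|\bmu\|^2,\\
\J(R)&:=\|R(\bmyh)-(\bmy-\bmz/\alpha)\|^2=\|\bmu-\bmw\|^2 .
\end{align*}
They are both finite or both infinite, and we consider denoisers for which they are finite.

A \textit{residual} of $R$ is a random vector $\bme$ of finite norm such that
\begin{equation}\label{eq:dec}
R(\bmyh)=g(\bmx)+L_{\bmx}\bmnh+\bme,
\end{equation}
where the vector $g(\bmx)$ and the matrix $L_{\bmx}$ are Borel functions of $\bmx$. Any such decomposition may be used below. For $\epsilon\geq0$, the class $\Reps$ consists of the denoisers having a residual with $\|\bme\|\leq\epsilon$. It contains the identity map, whose losses are finite, so the restriction to finite losses excludes no near-minimizer.

\subsection{Approximation of the mean squared error}

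The first proposition shows that the difference of the two losses is determined by the residual. It is \cite[Prop.~2]{KS}, and it contains the linear case \cite[Prop.~1]{KS} on taking $\bme=0$.

\begin{proposition}\label{prop:loss}
Assume (H1)--(H3) and put $c:=\|\bmw\|^2$. If $\bme$ is a residual of $R$, then
\begin{equation}\label{eq:loss}
\J(R)=\Jm(R)-2\ip{\bme,\bmw}+c .
\end{equation}
If $\|\bme\|\leq\epsilon$, then
\begin{equation}\label{eq:err1}
{\rm Err}:=|\J(R)-\Jm(R)-c|\leq2\epsilon\|\bmw\| .
\end{equation}
If in addition $\bme=e(\bmx,\bmnh)$, where $e$ is $K$-Lipschitz in its second argument, then
\begin{equation}\label{eq:err2}
{\rm Err}\leq2\epsilon\|\bmn\|+2K\|\bmz\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
By (H1) and (H2), we have $\bbE(\bmw\mid\bmx)=0$ and $\bbE(\bmz\bmn^\top\mid\bmx)=0$. Hence, by (H3),
\[
\bbE(\bmnh\bmw^\top\mid\bmx)=\bbE(\bmn\bmn^\top-\bmz\bmz^\top\mid\bmx)=0 .
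\]
Under the conditional law given $\bmx$, the vector $\bmw$ is therefore orthogonal to every affine function of $\bmnh$. By \eqref{eq:dec}, $\bmu-\bme$ is such a function. It has finite norm, so we may average over $\bmx$ to get
\begin{equation}\label{eq:orth}
\ip{\bmu,\bmw}=\ip{\bme,\bmw}.
\end{equation}
Expanding $\|\bmu-\bmw\|^2$ now gives \eqref{eq:loss}, and Cauchy--Schwarz gives \eqref{eq:err1}.

For \eqref{eq:err2}, put $\bme_0:=e(\bmx,\bmn)$. Then $\|\bme-\bme_0\|\leq K|\alpha|\|\bmz\|$, and $\ip{\bme_0,\bmz}=0$ by (H2). Thus
\[
\ip{\bme,\bmw}=\ip{\bme,\bmn}-\ip{\bme-\bme_0,\bmz/\alpha},
\]
which is at most $\epsilon\|\bmn\|+K\|\bmz\|^2$ in absolute value.
\end{proof}

\subsection{Distance between the optimal denoisers}

Let $\delta\geq0$, and let $R,\hat R\in\Reps$ satisfy
\begin{equation}\label{eq:min}
\Jm(R)\leq\inf_{\Reps}\Jm+\delta,\qquad \J(\hat R)\leq\inf_{\Reps}\J+\delta .
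\end{equation}
These are the denoisers $R^{\epsilon,\delta}$ and $\hat R^{\epsilon,\delta}$ of \cite{KS}. Denote their errors by $\bmu,\bmuh$, and choose residuals $\bme,\bmeh$ of norm at most $\epsilon$. The quantity to be estimated is
\[
\bmd:=\hat R(\bmyh)-R(\bmyh)=\bmuh-\bmu .
\]
The next statement is \cite[Prop.~4]{KS}.

\begin{proposition}\label{prop:dist}
Assume (H1)--(H3) and \eqref{eq:min}, with $0<\delta<1$. Then
\[
\|\bmd\|^2\leq\frac{2\epsilon\|\bmw\|+\sqrt\delta}{1-\sqrt\delta}.
\]
\end{proposition}

\begin{proof}
Put $t:=\sqrt\delta$. Replace $R$ by $(1-t)R+t\hat R$, and $\hat R$ by $tR+(1-t)\hat R$. The residuals combine in the same way, so both new denoisers lie in $\Reps$. By \eqref{eq:min}, the sum $\Jm(R)+\J(\hat R)$ drops by at most $2\delta=2t^2$, that is,
\begin{align*}
2t^2&\geq\|\bmu\|^2-\|\bmu+t\bmd\|^2\\
&\qquad+\|\bmuh-\bmw\|^2-\|\bmuh-\bmw-t\bmd\|^2\\
&=2t(1-t)\|\bmd\|^2-2t\ip{\bmd,\bmw}.
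\end{align*}
By \eqref{eq:orth}, $\ip{\bmd,\bmw}=\ip{\bmeh-\bme,\bmw}\leq2\epsilon\|\bmw\|$. Dividing by $2t(1-t)$ finishes the proof.
\end{proof}

When there is only one clean image, a residual is itself a function of $\bmyh$. This leads to a direct proof of \cite[Cor.~5]{KS}, in which the numerator $\epsilon^2+2\sqrt\delta$ of that result is lowered to $\epsilon^2+\sqrt\delta$.

\begin{proposition}\label{prop:single}
Assume (H1)--(H3) and \eqref{eq:min}. If $\bmx=x$ almost surely for a fixed image $x$, then
\begin{equation}\label{eq:single}
\|\bmd\|\leq\sqrt\delta+\sqrt{\epsilon^2+\delta}.
\end{equation}
In particular, for $0<\delta<1$,
\begin{equation}\label{eq:single2}
\|\bmd\|^2\leq\frac{\epsilon^2+\sqrt\delta}{1-\sqrt\delta}.
\end{equation}
\end{proposition}

\begin{proof}
The constant denoiser $x$ lies in $\Reps$ and has zero MSE, so $\|\bmu\|^2\leq\delta$. Since $\bmnh=\bmyh-x$, \eqref{eq:dec} expresses $\bmeh$ as a function of $\bmyh$. Hence $R'(\bmyh):=x+\bmeh$ defines a denoiser in $\Reps$. It shares the residual $\bmeh$ with $\hat R$, so \eqref{eq:loss} and \eqref{eq:min} give
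\[
\|\bmuh\|^2-\|\bmeh\|^2=\J(\hat R)-\J(R')\leq\delta .
\]
Now \eqref{eq:single} follows from $\|\bmd\|\leq\|\bmu\|+\|\bmuh\|$. To obtain \eqref{eq:single2}, apply the Cauchy--Schwarz inequality $(a+b)^2\leq a^2/t+b^2/(1-t)$ with $a=t=\sqrt\delta$ and $b=\sqrt{\epsilon^2+\delta}$.
\end{proof}

This completes the proof of all three parts. The following example shows that the last argument loses nothing in \eqref{eq:single}.

\begin{example}[Equality]
Take $m=1$, $\bmx=0$ and $\alpha=2$, and let $\bmn,\bmz$ be independent uniform signs. Then $\bmyh=\bmn+2\bmz$ determines $\bmw$. Let $0<\epsilon\leq\|\bmw\|$. By \eqref{eq:orth}, the error $\bmu$ of any member of $\Reps$ satisfies
\[
\|\bmw-\bmu\|\geq\ip{\bmw-\bmu,\bmw}/\|\bmw\|\geq\|\bmw\|-\epsilon .
\]
Define $\hat R$ and $R$ by their errors
\[
\bmuh:=\epsilon\bmw/\|\bmw\|+\sqrt\delta,\qquad \bmu:=-\sqrt\delta\,\bmuh/\|\bmuh\| .
\]
As $\bbE(\bmw)=0$, we have $\|\bmuh\|^2=\epsilon^2+\delta$, and both denoisers lie in $\Reps$. Moreover, $\J(\hat R)=(\|\bmw\|-\epsilon)^2+\delta$ and $\Jm(R)=\delta$. Thus \eqref{eq:min} holds, and \eqref{eq:single} is an equality.
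\end{example}

\section{Comparison with the original analysis}

\subsection{Steps of the proofs}

Table \ref{tab:steps} lists the steps of the two proofs. In the first part the gain is one of economy, since the underlying cancellation is the same. In the second part, both growth inequalities disappear, together with the passage through the loss estimate \eqref{eq:err1}. The change is largest in the third part. The test denoiser of \cite{KS} joins $\bmeh$ to the affine part of $R$, and estimating its MSE requires the least-squares choice of \eqref{eq:dec} and the resulting orthogonality relations. The MSE of our test denoiser is $\|\bmeh\|^2$ by definition, and convexity plays no role.

\begin{table}[ht]
\centering
\caption{Steps used in each part of the result.}
\label{tab:steps}
\begin{tabular}{c p{0.44\linewidth} p{0.31\linewidth}}
\toprule
Part & Proof in \cite{KS} & Present proof\\
\midrule
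1 & The linear case by a four-term expansion, then the same cancellations for $g$ and $L$ & The single relation \eqref{eq:orth}\\
\addlinespace
2 & Convexity; two variational inequalities; two growth inequalities derived from them; averaging; two uses of the loss estimate & Convexity; one identity; relation \eqref{eq:orth}\\
\addlinespace
3 & A hybrid denoiser; both growth inequalities; identity \eqref{eq:loss}; least-squares decompositions; their orthogonality relations & Identity \eqref{eq:loss} for $\hat R$ and $x+\bmeh$; the triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The independence assumption}\label{sub:indep}

We justify the claim in Remark \ref{rem:hyp}. Let $m=1$, let $\bm s,\bmn$ be independent uniform signs, and put $\bmx=4\bm s$, $\bmz=\bm s\bmn$ and $\alpha=2$. Then $\bmz$ and $\bmn$ are unconditionally independent, and both have mean $0$ and variance $1$ given $\bmx$.

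The four values $7,1,-5,-3$ of $\bmyh$ determine $(\bm s,\bmn)$. Also, $\bmw=(1-\bm s/2)\bmn$ is an $\bmx$-dependent multiple of $\bmnh=(1+2\bm s)\bmn$. Hence $\bmx$ and $\bmx+\bmw$ are both outputs of denoisers with zero residual. Their values of $\J-\Jm$ are $5/4$ and $-5/4$, so no constant $c$ satisfies \eqref{eq:loss}. They also minimize $\Jm$ and $\J$ exactly and lie at squared distance $5/4$, which violates the bound of Proposition \ref{prop:dist} for small $\epsilon$ and $\delta$. Unconditional independence is therefore not enough.

\section{Conclusion}

The error bounds of Ke and Sch\"onlieb follow in a few lines from the fact that the noise in the training target is orthogonal to the affine part of every denoiser. The proof applies to any decomposition of the denoiser, keeps the constants of the general bounds, and gives a sharp bound for a single clean image. Like the original result, it concerns expected losses over the whole class $\Reps$. It does not address finite training sets or the restriction to a fixed network architecture.

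\end{document}
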